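# Short Proofs for Parallel Density-Based Network Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $k$-core decomposition and the densest subgraph are two standard ways to describe the dense parts of a network. Ghaffari, Lattanzi and Mitrović (ICML'19) proved three theorems on approximating them in the massively parallel computation (MPC) model. We give short, self-contained proofs of all three. With near-linear memory, one machine can peel a sampled graph from a few sums per vertex, which takes $O(1)$ rounds. With sublinear memory, a single process solves both problems: each edge is split between its endpoints in proportion to their weights, and a vertex that receives too little increases its weight. The proofs need no linear programming duality, no regret bound, and no special treatment of high-degree vertices.

## 1. Introduction

A common way to cluster a network is to look for vertex sets that span many edges. The densest subgraph problem asks for the set with the most edges per vertex. The $k$-core decomposition gives each vertex a score, its *coreness*, which is the largest minimum degree of a subgraph containing it. The classical algorithms for both tasks make long chains of dependent decisions. Ghaffari et al. (2019) showed that approximate answers can nevertheless be found in $o(\log n)$ parallel rounds. They use three separate algorithms, and our aim is to reach their guarantees with less machinery.

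**The MPC model.** A graph with $n$ vertices and $m$ edges is spread over machines that have memory $S$ each. In one round, every machine computes locally and then sends and receives at most $S$ bits. We consider *near-linear* memory, $S=\tilde O(n)$, and *sublinear* memory, $S=\tilde O(n^\delta)$.

### 1.1. Our Contributions

We prove the three main theorems of Ghaffari et al. (2019), keeping their numbering. Throughout, $\varepsilon,\delta\in(0,1)$ are arbitrary constants.

**$k$-core decomposition.** The first theorem was originally stated with $O(\log\log n)$ rounds.

**Theorem 1.** *With $\tilde O(n)$ memory per machine, $(1+\varepsilon)$-approximate coreness values of all vertices can be computed whp in $O(1)$ rounds.*

**Theorem 2.** *With $\tilde O(n^\delta)$ memory per machine and $\tilde O(\max\{m,n^{1+\delta}\})$ total memory, $(2+\varepsilon)$-approximate coreness values of all vertices can be computed whp in $O(\sqrt{\log n}\cdot\log\log n)$ rounds.*

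**Densest subgraph.** The third theorem has the most involved original proof.

**Theorem 3.** *With $\tilde O(n^\delta)$ memory per machine and $\tilde O(\max\{m,n^{1+\delta}\})$ total memory, a $(1+\varepsilon)$-approximate densest subgraph can be computed whp in $O(\sqrt{\log n}\cdot\log\log n)$ rounds.*

**What is simpler.** The original proof of Theorem 3 sparsifies the graph, passes to a dual linear program, reduces its width, and applies the multiplicative weights theorem. It then analyzes a truncated simulation that is correct only at most vertices, and converts the dual solution into a subgraph. We replace these stages by one update rule on the input graph. A Chernoff bound shows that *every* vertex follows the rule accurately, and the answer is a level set of the final weights.

The same weights give Theorem 2 in a few more lines, so its separate peeling algorithm and the accounting for frozen vertices disappear. For Theorem 1 we need no vertex partition, no bound on the size of random induced subgraphs, and no iteration over ranges of coreness.

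As a by-product, a remark in Section 4.2 lowers the round bound of Theorems 2 and 3 to $O(\sqrt{\log n\log\log n})$.

### 1.2. Related Work

Our ingredients have close precedents. The contribution is a combination of them that makes the complete proofs short.

Edge sampling for coreness, analyzed through a peeling order, is due to Esfandiari et al. (2018). Peeling a graph from power sums of neighbor identifiers is due to Becker et al. (2011), who reconstruct graphs of bounded degeneracy this way. Section 3 joins these two ideas. To our recollection, a longer version of Esfandiari et al. also pairs sampling with sparse recovery for streams with deletions, so we claim no priority for the constant round bound.

The rule of Section 4 is a one-directional form of the proportional allocation algorithm of Agrawal et al. (2018), and Lemma 11 follows their invariant. Łącki et al. (2025) simulate that algorithm in MPC, for the allocation problem, by sampling and graph exponentiation. Exponentiation goes back to Lenzen & Wattenhofer (2010), and sparsified phases of $\sqrt{\log n}$ steps to Ghaffari & Uitto (2019).

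The work closest to Section 5 is De Man et al. (2026), which maintains coreness and density in dynamic graphs by splitting edges according to vertex "pressures". Lemmas 12 and 13 use the argument of their Theorem 3.3 with a different splitting rule. Their rebalancing takes $O(\log^2 n)$ rounds, whereas fixing a threshold gives the $O(\log n)$ steps needed here. The level-set rounding in Lemma 14 is that of Charikar (2000).

Mitrović et al. (2026) recently obtained fewer rounds at the price of larger approximation factors, for example a $(4+\varepsilon)$-approximate densest subgraph in $\tilde O(\log^{1/3}n)$ rounds. We know of no earlier proof of Theorem 3 besides the original.

## 2. Preliminaries

Let $G=(V,E)$ be a simple graph with $V\subseteq\{1,\dots,n\}$, where $n$ is large. We discard isolated vertices, whose coreness is $0$, and assume $E\ne\emptyset$. The neighborhood of $v$ is $N(v)$. The notation $\tilde O(f)$ hides powers of $\log f$, logarithms are binary unless marked, and *whp* means with probability at least $1-1/n$.

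**Parameters.** Fix a rational constant $\eta>0$ such that $q=1+\eta$ satisfies $q^7\le 1+\varepsilon/2$. Put
$$\lambda=\lceil 48\eta^{-2}\ln n\rceil,\qquad \mathcal K=\{q^i: i\in\mathbb Z,\ 1/3\le q^i\le n\}.$$
Both $\lambda$ and $|\mathcal K|$ are $O(\log n)$. Since $q^3<3/2$, the set $\mathcal K$ meets $(a/q,a]$ for every $a\in[1/(2q^2),n]$.

**$k$-core decomposition.** For real $k>0$, the *$k$-core* is the largest vertex set in which every vertex has at least $k$ neighbors. It is what remains after repeatedly deleting vertices of degree less than $k$, in any order. The coreness $c(v)$ is the largest $k$ whose core contains $v$. A number in $[c(v),\alpha c(v)]$ is an *$\alpha$-approximate* coreness value.

**Observation 4** (peeling order). *The vertices can be ordered so that coreness is non-decreasing and each $v$ has at most $c(v)$ later neighbors.*

*Proof.* For $i=1,2,\dots$, pass from the $i$-core to the $(i+1)$-core by deleting vertices of degree at most $i$ one at a time. Take the order of deletion. □

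**Densest subgraph.** The *density* of a nonempty set $U\subseteq V$ is $|E(U)|/|U|$, where $E(U)$ is the set of edges inside $U$. The maximum density is denoted by $\rho$, so $\rho\ge1/2$. A set of density at least $\rho/\alpha$ is an *$\alpha$-approximate* densest subgraph.

**Tools.** Beyond elementary algebra, we use two standard facts.

**Fact 5** (Chernoff). *Let $X$ be a sum of independent $[0,1]$-valued variables and let $\gamma\in(0,1]$. If $\mathbb EX\le\mu$, then $\Pr[X\ge(1+\gamma)\mu]\le e^{-\gamma^2\mu/3}$. If $\mathbb EX\ge\mu$, then $\Pr[X\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/3}$.*

**Fact 6** (Goodrich et al., 2011). *On $M=n^{O(1)}$ items of $\operatorname{polylog} n$ bits, sorting, prefix sums and multi-search take $O(1)$ rounds with $\tilde O(n^\delta)$ memory per machine and $\tilde O(M+n)$ total memory. The failure probability is at most $n^{-c}$ for any chosen constant $c$.*

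In multi-search, the items are table entries and queries, and each query receives the entry with the largest key not exceeding its own. Many queries may receive the same entry. In particular, in $O(1)$ rounds every edge can read values stored at its endpoints, and values can be summed by key.

## 3. $(1+\varepsilon)$-approximate Coreness with Near-Linear Memory per Machine

This section proves Theorem 1.

**Intuition.** Edge sampling reduces any threshold to at most $\lambda$. The sampled graph may still be too large for one machine. However, peeling needs the neighbors of a vertex only when fewer than $\lambda$ of them remain, and at that point a short summary identifies them.

### 3.1. A Warm-up: Small Thresholds

For a graph $H$ on $V$, define $P_j(v)=\sum_{u\in N_H(v)}u^j$ for $j=0,\dots,\lambda$.

**Lemma 7.** *For any $h\le\lambda$, the $h$-core of $H$ can be computed in polynomial time from the numbers $P_j(v)$ alone.*

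*Proof.* The degree of $v$ is $d=P_0(v)$. If $d<h$, Newton's identities turn $P_1(v),\dots,P_d(v)$ into the coefficients of $\prod_{u\in N_H(v)}(X-u)$. Testing $X=1,\dots,n$ then reveals $N_H(v)$. Delete $v$, and subtract $v^j$ from $P_j(u)$ for each neighbor $u$ and each $j$. We now have the power sums of $H-v$. Repeat until no degree is below $h$. □

### 3.2. The Main Algorithm

> **Algorithm 1: Testing a threshold $k$**
>
> 1. Set $p=\min\{1,\lambda/k\}$. Form $H$ by keeping each edge of $G$ independently with probability $p$.
> 2. Send the power sums of $H$ to one machine.
> 3. Return the $pk$-core $A_k$ of $H$, computed by Lemma 7.

**Lemma 8.** *With probability at least $1-n^{-7}$, the set $A_k$ contains every vertex with $c(v)\ge qk$ and no vertex with $c(v)\le k/q$.*

*Proof.* If $p=1$, then $A_k$ is the $k$-core of $G$. Otherwise $pk=\lambda$. Fix a peeling order of $G$ and consider the following events.

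- A vertex of the $qk$-core of $G$ keeps at least $\lambda$ of its edges inside that core. The expected number is at least $q\lambda$.
- A vertex with $c(v)\le k/q$ keeps fewer than $\lambda$ of its edges to later vertices. The expected number is at most $\lambda/q$.

There are at most $n$ events, and by Fact 5 each fails with probability at most $e^{-\eta^2\lambda/(3q)}\le n^{-8}$. Suppose all hold. By the first kind, the $qk$-core of $G$ lies in $A_k$. The earliest vertex of $A_k$, if there is one, has at least $\lambda$ later neighbors in $H$. Its coreness therefore exceeds $k/q$, and so does that of every later vertex. □

Run Algorithm 1 for all $k\in\mathcal K$ in parallel, and let $k_v$ be the largest threshold with $v\in A_{k_v}$. Some threshold lies in $(c(v)/q^2,c(v)/q]$, so whp $c(v)/q^2<k_v<qc(v)$ for all $v$. Output $q^2k_v$, which lies in $[c(v),q^3c(v)]$.

### 3.3. MPC Implementation

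Fact 6 computes all power sums in $O(1)$ rounds. Each is at most $n^{\lambda+1}$, so over all $j$ and $k$ they occupy $O(n\log^4n)$ bits. They fit on one machine, which does the rest. This proves Theorem 1. □

## 4. Balanced Weights with Sublinear Memory per Machine

We now compute the object from which Theorems 2 and 3 both follow. Given positive vertex weights $x$, define the *share* of $v$ in an edge $uv$, and the *load* of $v$, by
$$\sigma_x(v,u)=\frac{x_v}{x_u+x_v},\qquad L_x(v)=\sum_{u\in N(v)}\sigma_x(v,u).$$
The two shares of an edge add up to $1$. Let $T=\lceil\eta^{-1}\log_q(n/\eta)\rceil=O(\log n)$. Weights $x\in\{1,q,\dots,q^T\}^V$ are *$D$-balanced* if every vertex $v$ satisfies:

- **(A)** if $x_v>1$, then $L_x(v)<q^2D$;
- **(B)** if $x_v<q^T$, then $L_x(v)\ge D/q^2$.

**Lemma 9.** *Within the round and memory bounds of Theorems 2 and 3, one can whp compute $D$-balanced weights for every $D\in\mathcal K$.*

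**Intuition.** Start with all weights equal to $1$. For $T$ steps, *raise* each vertex whose load is below $D$, that is, multiply its weight by $q$. Shares change slowly, so neighbors sampled in proportion to the current shares give good load estimates for many steps. During those steps a vertex depends on only a few others, whatever its degree.

Set $B=\lceil\frac12\sqrt{\delta\log n}\rceil$ and $r=2^B\lambda$.

> **Algorithm 2: Computing $D$-balanced weights**
>
> Set $x_v=1$ for all $v$. Group the $T$ steps into phases of $B$ steps, the last possibly shorter. In each phase:
>
> 1. Let $z$ be a copy of the current weights.
> 2. For every vertex $v$ and every step of the phase, draw $r$ independent samples from $N(v)$, choosing $u$ with probability $\sigma_z(v,u)/L_z(v)$.
> 3. Perform the steps in order. In a step, every $v$ uses its samples $u_1,\dots,u_r$ for that step to compute
> $$\hat L(v)=\frac{L_z(v)}{r}\sum_{i=1}^r\frac{\sigma_x(v,u_i)}{\sigma_z(v,u_i)}.$$
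> Then all vertices with $\hat L(v)<D$ are raised simultaneously.
>
> Return $x$.

### 4.1. Analysis of Algorithm 2

Since $\sigma_x(v,u)=1/(1+x_u/x_v)$, the following holds whatever the estimates are.

$(*)$ *One step multiplies each share of $v$, and hence its load, by a factor in $[1,q]$ if $v$ is raised, and by a factor in $[1/q,1]$ otherwise.*

**Lemma 10.** *With probability at least $1-2Tn^{-3}$, every estimate satisfies $L_x(v)/q\le\hat L(v)\le qL_x(v)$.*

*Proof.* Fix a vertex and a step, and condition on all samples belonging to earlier steps. This fixes $z$ and $x$, while $u_1,\dots,u_r$ remain independent with their prescribed distribution. Each ratio $\sigma_x(v,u_i)/\sigma_z(v,u_i)$ has mean $L_x(v)/L_z(v)$, so $\mathbb E\hat L(v)=L_x(v)$.

By $(*)$, the ratios lie in $[q^{-B},q^B]$. After division by $q^B$, they lie in $[0,1]$ and their sum has mean at least $rq^{-2B}\ge\lambda$. By Fact 5, the relative error of $\hat L(v)$ exceeds $\eta/2$ with probability at most $2e^{-\eta^2\lambda/12}\le2n^{-4}$. As $1-\eta/2\ge1/q$, a union bound over vertices and steps completes the proof. □

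**Lemma 11.** *If all estimates satisfy the bounds of Lemma 10, the output is $D$-balanced.*

*Proof.* If $x_v>1$, consider the last step in which $v$ was raised. Its load was below $qD$ before that step. By $(*)$, it was below $q^2D$ afterwards and never increased again.

If $x_v<q^T$, consider the last step in which $v$ was not raised. Its load was at least $D/q$ before that step. By $(*)$, it was at least $D/q^2$ afterwards and never decreased again. □

### 4.2. MPC Implementation

We show that a phase takes $O(\log B)$ rounds.

**Sampling.** Sort the ordered pairs $(v,u)$ with $uv\in E$ by $v$, and take prefix sums of $\sigma_z(v,u)$. This gives each pair an interval of length $\sigma_z(v,u)$, and the intervals of $v$ form a segment of length $L_z(v)$. Draw $rB$ uniform points in each segment and locate them by multi-search. This takes $O(1)$ rounds and $\tilde O(m+nrB)$ total memory, where $rB=n^{o(1)}$.

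All of the arithmetic can be exact. Every share is one of the $2T+1$ rationals $1/(1+q^i)$ with $|i|\le T$, each of $O(\log n)$ bits. Hence the shares and their ratios have a common denominator of $O(\log^2n)$ bits, and after scaling the random points can be taken to be integers.

**Performing the steps.** Create a node $(v,t)$ for each vertex $v$ and each step $t=1,2,\dots$ of the phase. Its *record* contains $v$, $t$, $z_v$, $L_z(v)$, and the samples $u_1,\dots,u_r$ with their $z$-weights. For $t>1$, draw arcs from $(v,t)$ to $(v,t-1)$ and to each $(u_i,t-1)$. By induction on $t$, the weight of $v$ after step $t$ is determined by the records reachable from $(v,t)$. Their number is at most
$$R=(r+1)^B=2^{B^2+O(B\log\log n)}=n^{\delta/4+o(1)}.$$

Each node first lists the records within distance $1$ of it. It then repeatedly replaces its list by the union of the lists of all nodes on it. This doubles the distance covered, so after $\lceil\log B\rceil$ repetitions every node has all its reachable records. The weights at the end of the phase are then computed locally.

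A repetition takes $O(1)$ rounds by Fact 6: index the words of the lists by node and position, fetch the requested words by multi-search, and return them to the requester. A node receives at most $R^2$ records of $n^{o(1)}$ bits each, which is $n^{\delta/2+o(1)}$ bits and fits on a machine. Over all nodes and all $D\in\mathcal K$, this is $O(n^{1+\delta})$ bits.

Running all thresholds in parallel, the $\lceil T/B\rceil$ phases take $O(\sqrt{\log n}\cdot\log\log n)$ rounds. With Lemmas 10 and 11 and a union bound over $\mathcal K$, this proves Lemma 9. □

**Remark** (not needed for the theorems). Take instead $B=\lceil\sqrt{\log n\log\log n}\rceil$, still with $r=2^B\lambda$. Cut each phase into blocks of $b=\lfloor\delta\log n/(4B)\rfloor$ steps, and draw arcs only within blocks. A list then has at most $(r+1)^b\le n^{\delta/4+o(1)}$ records, and the lists of all blocks of the phase are built in parallel. The blocks are evaluated in order, each after one multi-search for the weights at its start. A phase costs $O(\log b+B/b)=O(\log\log n)$ rounds, for a total of $O(\sqrt{\log n\log\log n})$.

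## 5. $(2+\varepsilon)$-approximate Coreness and $(1+\varepsilon)$-approximate Densest Subgraph

The rest of the argument is deterministic. Let $x$ be $D$-balanced.

**Intuition.** A vertex of weight $1$ has load about $D$ or more, although it takes at most half of each of its edges. This should happen only near a dense region. To locate that region, we give each vertex the mass
$$y_v=x_v^{-\eta}\in(0,1],$$
and write $y(U)=\sum_{v\in U}y_v$. The exponent is large enough to make vertices of weight $q^T$ negligible. It is also small enough that each edge can be charged to either endpoint.

### 5.1. The Main Inequality

**Lemma 12.** *If $U\subseteq V$ contains a vertex of weight $1$, then*
$$\sum_{e\in E:\ e\cap U\neq\emptyset}\ \min_{v\in e\cap U}y_v\ \ge\ \frac{D}{q^4}\,y(U).$$

*Proof.* We bound $\Phi=\sum_{v\in U}y_vL_x(v)$ in two ways.

The vertices of weight $q^T$ have total mass at most $nq^{-\eta T}\le\eta$. The other vertices of $U$ have total mass at least $1$, and hence at least $y(U)/q$. By (B), $\Phi\ge Dy(U)/q^3$.

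Now expand $\Phi$ over the edges. An edge with a single endpoint $v$ in $U$ contributes at most $y_v$. For an edge $uv$ inside $U$, the weighted AM–GM inequality gives
$$x_uy_u=y_v\,x_u^{1-\eta}x_v^{\eta}\le y_v(x_u+\eta x_v).$$
Its contribution $(x_uy_u+x_vy_v)/(x_u+x_v)$ is therefore at most $qy_v$, and by symmetry at most $qy_u$. Thus $\Phi$ is at most $q$ times the sum in the statement. □

### 5.2. Coreness

**Lemma 13.** *If $c(v)\ge2q^2D$, then $x_v=1$. If $x_v=1$, then $c(v)\ge D/q^4$.*

*Proof.* For the first claim, let $u$ have the largest weight in the $c(v)$-core. It takes at least half of each of its edges in that core, so $L_x(u)\ge c(v)/2\ge q^2D$. By (A), $x_u=1$, and hence $x_v=1$.

For the second claim, apply Lemma 12 to $U=\{u:c(u)\le c(v)\}$, which is a prefix of the peeling order. Every edge meeting $U$ has its earlier endpoint in $U$, and each vertex of $U$ is the earlier endpoint of at most $c(v)$ edges. The sum in Lemma 12 is therefore at most $c(v)y(U)$. □

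*Proof of Theorem 2.* Apply Lemma 9. Let $D_v$ be the largest $D\in\mathcal K$ for which $v$ has weight $1$. Some threshold lies in $(c(v)/(2q^3),\,c(v)/(2q^2)]$, so by Lemma 13 the value $D_v$ exists and
$$c(v)/(2q^3)<D_v\le q^4c(v).$$
Output $2q^3D_v$. It lies between $c(v)$ and $2q^7c(v)\le(2+\varepsilon)c(v)$. □

### 5.3. Densest Subgraph

The *level sets* of $x$ are the sets $\{v:x_v\le q^i\}$ for $i=0,\dots,T$.

**Lemma 14.** *If $\rho\ge q^2D$, then some level set has density at least $D/q^4$.*

*Proof.* The loads in a densest set $U$ add up to at least $|E(U)|=\rho|U|$. Some vertex thus has load at least $q^2D$, and by (A) its weight is $1$. Hence $V_\tau=\{v:y_v\ge\tau\}$ is a nonempty level set for each $\tau\in(0,1]$. Lemma 12, applied to $V$, gives
$$\int_0^1|E(V_\tau)|\,d\tau=\sum_{uv\in E}\min\{y_u,y_v\}\ \ge\ \frac D{q^4}\,y(V)=\frac D{q^4}\int_0^1|V_\tau|\,d\tau .$$
So $|E(V_\tau)|\ge(D/q^4)|V_\tau|$ for some $\tau$. □

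*Proof of Theorem 3.* Apply Lemma 9. Over all $D\in\mathcal K$ there are $O(\log^2n)$ level sets. Count their vertices and edges in $O(1)$ rounds by Fact 6, and output the densest nonempty one. Some threshold lies in $(\rho/q^3,\rho/q^2]$, so by Lemma 14 the output has density at least $\rho/q^7\ge\rho/(1+\varepsilon)$. □

## 6. Conclusions

The three theorems follow from two small algorithms: peeling from power sums, and raising underloaded vertices. Our methods do not settle the question, posed by Ghaffari et al. (2019), of approximating coreness within $1+\varepsilon$ in $o(\log n)$ rounds with sublinear memory.
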